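\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\p}{\vec{p}}
\begin{document}

\title{The Limits of Data Processing Bounds for Scalar Wyner--Ziv Codes under Hamming Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the Ziv--Zakai data processing bounds on scalar fixed-rate codes with decoder side information can be improved, for finite alphabets and Hamming distortion. We say that an information measure has order $k$ if it is a sum of convex homogeneous terms, each depending on $k$ fixed linear combinations of the channel rows. The measures used by Reani and Merhav have order $2$. Let $D$ be the optimal distortion and let $\epsilon=(\ln k)/k$. Up to universal constants, the largest possible gap between $D$ and the best bound of order $k\ge2$ is $\epsilon D$ if $1-D\ge\epsilon$, and $\sqrt{\epsilon(1-D)/\ln(e\epsilon/(1-D))}$ otherwise. The upper estimate holds for every source and channel. The lower estimate is attained at every rate by a uniform source over a large alphabet. Measures whose terms use only the output marginal and $k$ individual rows do not converge in this way: their worst-case gap is at least $D\sqrt{1-D}/52$ for every $k$.
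\end{abstract}

\section{Introduction}
The Wyner--Ziv (WZ) rate-distortion function \cite{WZ} describes long block codes, and can be a weak bound for scalar codes. Ziv and Zakai \cite{ZZ1} obtained better bounds for short codes by putting a general convex function in place of the logarithm in the data processing theorem (DPT); see \cite{TZI} for a later application. Reani and Merhav \cite{RM} brought this method to scalar WZ codes. For uniform sources and Hamming distortion, their bounds beat the WZ function in several examples. They also noted that a gap to the optimum remains even when the generalized capacity is evaluated exactly, and they proposed trying richer information measures.

Several such measures are available. Zakai and Ziv \cite{ZZ2} allowed convex functions of many variables. Their arguments can be, for example, the channel rows at independent replicas of the source, a choice developed further in \cite{M2}. Merhav \cite{M1} used linear combinations of the rows. With no restriction on the measure, the method can be made exact \cite[Theorem 7.1]{ZZ2}. For Hamming distortion, sharp relations between the error probability and particular measures are known \cite{FM}, \cite{SV}, and the hypothesis testing bound is exact if its reference distribution is optimized for the channel at hand \cite{VV}. A related hierarchy, the comparison of channels by decision problems with $k$ actions, goes back to Blackwell \cite{B}; see also \cite{BR}. To our knowledge, the accuracy that the Ziv--Zakai method can guarantee with convex functions of $k$ variables has not been determined.

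In this paper, we determine this accuracy for Hamming distortion, up to universal constants, simultaneously in $k$ and in the optimal distortion $D$. We allow any sum of terms, each of which is a convex homogeneous function of $k$ fixed linear combinations of the channel rows. Such measures recover a fraction $1-O((\ln k)/k)$ of $D$ for all finite sources and channels. Our main result is a matching converse: we construct a channel on which all these measures fail together, even though they may be chosen with knowledge of the channel. For fixed $k$ and $D\to1$, the worst-case gap is of order $\sqrt{(1-D)/\ln(1/(1-D))}$. On uniform sources, this improves on the worst case of the bounds in \cite{RM} by only the square root of a logarithm. Replicas alone improve that worst case by at most a constant factor.

The converse rests on an inequality for sample means in $\R^k$. We show that the mean of a sample of suitable random size dominates, in the convex order, a surprisingly large multiple of a single observation. The inequality holds for every centered distribution with finite support.

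The paper is organized as follows. Section 2 defines the measures and states the two main theorems. Subsection 2.1 proves the direct part, Subsection 2.2 presents the inequality for sample means, and Subsection 2.3 proves the converse. In Section 3, we apply the results to the measures of \cite{RM}, \cite{ZZ2} and \cite{M1}. Section 4 lists open questions. The longer proofs of lemmas are in the appendices.

\section{Problem Formulation and Results}
We first fix notation. We write $[n]=\{1,\ldots,n\}$ and $t^+=\max\{t,0\}$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Throughout Section 2, $k\ge2$ is an integer and
\[
\epsilon=\frac{\ln k}{k}.
\]

An \emph{instance} consists of a source $X$ over an alphabet $\X$ of size $K$, a channel from $X$ to side information $Y$ with a finite alphabet, and an integer $M\ge1$. The encoder sends $Z=f(X)\in[M]$, and the decoder forms $\hat X$ from $(Y,Z)$. The distortion is $\Pr\{\hat X\ne X\}$. For a finite random variable $V$, let $\p_v=[p(x,v),\,x\in\X]$. The best decoder picks a most likely letter, so the optimal distortion is
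\begin{equation}
D^*=1-\max_f\sum_{y,z}\|\p_{y,z}\|_\infty.
\label{opt}
\end{equation}

An information measure of \emph{order $k$} is a functional
\begin{equation}
I^\Phi(X;V)=\sum_v\Phi(\p_v),\qquad \Phi(\p)=\sum_iQ_i(A_i\p).
\label{measure}
\end{equation}
Here the sum over $i$ has any finite number of terms, each $A_i$ is a real $k\times K$ matrix, and each $Q_i$ is real-valued, convex and positively homogeneous of degree one on the cone $A_i\R_+^K$. Since $\Phi$ is subadditive and homogeneous, $I^\Phi(X;\hat X)\le I^\Phi(X;V)$ whenever $X\leftrightarrow V\leftrightarrow\hat X$ is a Markov chain.

The measure used in \cite{ZZ1} and \cite{RM} is
\begin{equation}
I^Q(X;V)=\sum_{x,v}p(x,v)\,Q\left(\frac{p(x)p(v)}{p(x,v)}\right).
\label{classical}
\end{equation}
It has order $2$, since its $x$th term is a convex homogeneous function of $p(x,v)$ and $p(v)$. The measures of \cite{M1} with a univariate convex function also have order $2$. Those of \cite{ZZ2} with $k-1$ reference measures have order $k$, provided that these are fixed linear combinations of the rows $p(v|x)$. In all cases we consider finite-valued measures. The class (\ref{measure}) is wider than these families, because every term has its own matrix. It does not provide for reference distributions that depend nonlinearly on the channel, such as those of \cite{VV}.

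The generalized rate-distortion function and the generalized capacity are
\[
R^\Phi(d)=\inf_{\Pr\{\hat X\ne X\}\le d}I^\Phi(X;\hat X),\qquad
C^\Phi=\max_fI^\Phi(X;Y,f(X)),
\]
where the infimum is over test channels $p(\hat x|x)$. The DPT gives
\[
D^*\ \ge\ D^\Phi=\inf\{d\ge0:R^\Phi(d)\le C^\Phi\}.
\]
Let $D_k$ be the supremum of $D^\Phi$ over all $\Phi$ of order $k$. This supremum is taken separately for each instance. If $k\ge K$, the choice $\Phi=\|\cdot\|_\infty$ gives $D_k=D^*$.

For $0<D<1$, define
\begin{equation}
G_k(D)=D\sqrt{\frac{\epsilon\eta}{\ln(e\epsilon/\eta)}},\qquad \eta=\min\{\epsilon,1-D\}.
\label{G}
\end{equation}
In particular, $G_k(D)=\epsilon D$ when $1-D\ge\epsilon$.

\begin{theorem}
\label{direct}
For every $k\ge2$ and every instance, $D_k\ge(1-200\epsilon)D^*$. If $0<D^*<1$, then
\[
D^*-D_k\le C\,G_k(D^*).
\]
\end{theorem}

\begin{theorem}
\label{converse}
For every $k\ge2$, $M\ge1$ and $0<D<1$, there is an instance with $M$ messages and a uniform source such that $D^*=D$ and
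\[
D^*-D_k\ge c\,G_k(D).
\]
If $M$ is large enough in terms of $k$ and $D$, the side information takes at most $K$ values.
\end{theorem}

The last sentence places the example in the common-alphabet setting of \cite{RM}. Theorem \ref{converse} uses the exact value of $C^\Phi$, so it also limits every bound obtained by estimating $C^\Phi$ from above, such as \cite[Theorem 1]{RM}.

Both proofs use the same number of scales. Let $J$ be the least integer with
\begin{equation}
J\ge8,\qquad \frac{4^J}{J+1}\ge\frac{\epsilon}{\eta}.
\label{J}
\end{equation}
By minimality, $4^J/(J+1)\asymp\epsilon/\eta$. Since $2^J\le4^J/(J+1)\le4^J$, we have $J+1\asymp\ln(e\epsilon/\eta)$, and hence
\begin{equation}
G_k(D)\asymp D\,\epsilon\,2^{-J}.
\label{GJ}
\end{equation}
They also use a simple collision estimate. Let $m(L,N)$ be the expected largest multiplicity among $L$ independent uniform letters from $[N]$. A multiplicity $r$ produces at least $(r-1)^2$ ordered pairs of equal letters, and the expected number of such pairs is $L(L-1)/N$. Therefore,
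\begin{equation}
1\le m(L,N)\le1+\sqrt{L(L-1)/N}.
\label{load}
\end{equation}

\subsection{Measures that attain the optimal gap}
The direct part follows from two approximations of the maximum. Let $e(\p)=\|\p\|_1-\|\p\|_\infty$.

\begin{lemma}
\label{approx}
For every $K$, the following hold on $\R_+^K$.

(a) If $\epsilon\le1/200$, there is a $\Phi$ of order $k$ with
\[
\|\p\|_\infty-195\,\epsilon\, e(\p)\le\Phi(\p)\le\|\p\|_\infty+\epsilon\, e(\p).
\]

(b) For every integer $J\ge0$, there is a $\Phi$ of order $k$ with
\[
\|\p\|_\infty\le\Phi(\p)\le\epsilon2^{-J}\|\p\|_1+\frac{C\,2^J}{J+1}\|\p\|_\infty.
\]
\end{lemma}
The constructions are given in Appendix A. They depend on neither the source distribution nor the channel.

\begin{proof}[Proof of Theorem \ref{direct}]
A test channel with distortion at most $d$ satisfies $\sum_{\hat x}\|\p_{\hat x}\|_\infty\ge1-d$. The first claim is trivial if $\epsilon>1/200$. Otherwise, Lemma \ref{approx}(a) and (\ref{opt}) give
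\[
R^\Phi(d)\ge1-(1+195\epsilon)d,\qquad C^\Phi\le1-(1-\epsilon)D^*.
\]
Thus $D^\Phi\ge D^*(1-\epsilon)/(1+195\epsilon)\ge(1-200\epsilon)D^*$. This also proves the second claim when $1-D^*\ge\epsilon$.

Now let $\eta=1-D^*<\epsilon$, so that $D^*>1/2$. Lemma \ref{approx}(b), with $J$ as in (\ref{J}), gives $R^\Phi(d)\ge1-d$ and
\[
1-D^\Phi\le C^\Phi\le\epsilon2^{-J}+\frac{C\,2^J\eta}{J+1}\le(1+C)\epsilon2^{-J}.
\]
The claim follows from (\ref{GJ}).
\end{proof}

\subsection{An inequality for sample means in $k$ dimensions}
In this subsection, $\xi$ is a random vector in $\R^k$ with finite support and zero mean, and $S_n=\xi_1+\cdots+\xi_n$ is a sum of independent copies of $\xi$. A convex function $\phi:\R^k\to\R$ is called \emph{normalized} if $\phi\ge0=\phi(0)$. Such a function satisfies $\phi(\lambda z)\le\lambda\phi(z)$ for $0\le\lambda\le1$. By Jensen's inequality, $\E\phi(S_n)$ is nondecreasing in $n$. A \emph{gauge} $\|\cdot\|$ is a normalized convex function that is positively homogeneous. It need not be symmetric, and it may vanish at nonzero vectors.

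The dimension enters only through the next lemma.

\begin{lemma}
\label{growth}
Let $\|\cdot\|$ be a gauge on $\R^k$ with $\Pr\{\|\xi\|\ge1\}\ge a>0$, and let $t\ge1$ be an integer. Then
\[
\E\|S_n\|\ge t\qquad\text{for all }n\ge\frac{3\cdot10^4\,t^2}{a\epsilon}.
\]
\end{lemma}
The proof is given in Appendix B. The growth rate $\sqrt{n(\ln k)/k}$ contains the factor familiar from the Dvoretzky--Rogers estimate for spherical averages of norms \cite{MS}. Here neither the gauge nor the distribution has any symmetry, and we use a change of measure instead.

Very rare values of $\xi$ are handled by the following lemma, proved in Appendix C.

\begin{lemma}
\label{rare}
Let $\phi$ be normalized, let $\A$ be an event with $0<\Pr(\A)\le1/(2n)$, and let $\zeta=\E[\xi|\A^c]$. Then
\[
\E\phi(S_n)\ge\frac n2\,\E[\phi(\xi/2)1_\A]+\frac12\,\phi(n\zeta).
\]
\end{lemma}

A general convex function has many level sets, and each calls for its own sample size. We therefore let the sample size be random. Put $n_0=\lceil2.4\cdot10^5/\epsilon\rceil$, and let $L$ be independent of $\{\xi_i\}$, with
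\begin{equation}
\Pr\{L=L_j\}=\pi_j=\frac{2^j}{2^{J+1}-1},\qquad L_j=n_02^{J+j},\qquad j=0,\ldots,J.
\label{law}
\end{equation}

\begin{lemma}
\label{order}
Let $J\ge0$, let $L$ have the law (\ref{law}), and let $s=1/(10n_02^J)$. Then, for every normalized $\phi$,
\begin{equation}
\E\phi(s\xi)\le\E\phi(S_L/L).
\label{cx}
\end{equation}
\end{lemma}
Jensen's inequality alone gives (\ref{cx}) with $s=\E[1/L]\asymp\epsilon(J+1)4^{-J}$. The lemma increases this to $s\asymp\epsilon2^{-J}$. The difference between these two values will be the gap in Theorem \ref{converse}.

\begin{proof}
Let $\psi(z)=\phi(z/(n_02^J))$. The right-hand side of (\ref{cx}) is
\[
\Sigma=\sum_{j=0}^J\pi_j\,\E\psi(2^{-j}S_{L_j}).
\]
After enlarging the probability space, we can write $\psi(\xi/2)=g(\Theta)$, where $\Theta$ is uniform on $(0,1)$ and $g$ is nonincreasing. Let $a_j=2^{j-J-1}\le\pi_j$. Splitting $(a_0,1)$ into the intervals $(a_j,2a_j)$ gives
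\begin{equation}
\E\psi(\xi/2)\le\int_0^{a_0}g(a)\,da+\sum_{j=0}^Ja_jg(a_j).
\label{split}
\end{equation}

Fix $j$ with $\gamma=g(a_j)>0$, and consider the gauge
\[
\|z\|=\inf\{\lambda>0:\psi(z/\lambda)\le\gamma\}.
\]
By convexity, $\psi(z)\le\gamma\|z\|$ if $\|z\|\le1$, and $\psi(z)\ge\gamma\|z\|$ if $\|z\|\ge1$. On the event $\{\Theta\le a_j\}$ we have $\psi(\xi)\ge\psi(\xi/2)\ge\gamma$, so $\Pr\{\|\xi\|\ge1\}\ge a_j$. The choice of $n_0$ ensures that $L_j\ge3\cdot10^4\cdot4^{j+1}/(a_j\epsilon)$. Lemma \ref{growth} thus gives $\E\|S_{L_j}\|\ge2^{j+1}$. Since $\psi(z)\ge\gamma(\|z\|-1)$ for all $z$, we obtain
\[
\E\psi(2^{-j}S_{L_j})\ge g(a_j).
\]
This is also true if $g(a_j)=0$. Hence the sum in (\ref{split}) is at most $\Sigma$.

For the integral, apply Lemma \ref{rare} with $n=2^J\le L_0$ and $\A=\{\Theta\le a_0\}$:
\[
\int_0^{a_0}g(a)\,da\le2^{1-J}\,\E\psi(S_{2^J})\le4\pi_0\,\E\psi(S_{L_0})\le4\Sigma.
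\]
Therefore, $\E\phi(s\xi)=\E\psi(\xi/10)\le\frac15\E\psi(\xi/2)\le\Sigma$.
\end{proof}

\subsection{List channels and the converse}
Let $X=(X',X'')$ be uniform on $[M]\times[N]$. Let $L$ be independent of $X$, with finitely many values in $\{1,2,\ldots\}\cup\{\infty\}$. The \emph{list channel} is defined as follows. If $L<\infty$, then $Y$ is a string of $L$ letters from $[N]$. It contains $X''$ at a uniformly chosen position, and independent uniform letters elsewhere. If $L=\infty$, then $Y$ is an erasure symbol.

Given $L<\infty$, the letters of $Y$ are independent and uniform, and the posterior of $X''$ is their empirical distribution. For any encoder, the probability of correct decoding is at most $M\sum_y\max_xp(x,y)$, and the encoder $f(X)=X'$ attains this value. Thus
\begin{equation}
1-D^*=\E\left[\frac{m(L,N)}{L}\right],
\label{listopt}
\end{equation}
where the ratio is read as $1/N$ if $L=\infty$.

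We compare this encoder with the following test channel. It reproduces $X'$ exactly. With probability $s$ it also reproduces $X''$, and otherwise it replaces $X''$ by an independent uniform letter. Its distortion is at most $1-s$.

Consider one term $Q(A\p)$ of (\ref{measure}) and one value $z\in[M]$. Let $\vec a_x$ be the column of $A$ indexed by $(z,x)$, and let $\vec a$ be the average of these columns over $x\in[N]$. Set
\begin{equation}
\xi=\vec a_{X''}-\vec a,\qquad \phi(\cdot)=Q(\vec a+\cdot\,).
\label{pair}
\end{equation}
By homogeneity, the contribution of this term and this $z$ to $I^\Phi(X;Y,X')$ is $\E\phi(S_L/L)/M$, where $S_\infty/\infty$ is read as $0$. Their contribution to $I^\Phi(X;\hat X)$ is $\E\phi(s\xi)/M$.

In comparing the two contributions, we may assume that $\phi$ is normalized. Indeed, only finitely many of its values occur, and their lower convex envelope extends to a maximum of finitely many affine functions on $\R^k$. Subtracting a supporting affine function at $0$ changes both contributions equally, since both arguments have zero mean. Consequently, if (\ref{cx}) holds for all the pairs (\ref{pair}), then $R^\Phi(1-s)\le C^\Phi$, and so $D^\Phi\le1-s$.

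The next lemma adjusts this construction to a prescribed distortion.

\begin{lemma}
\label{mix}
Suppose that a list channel has optimal success probability $P_0\le\min\{1-D,s/2\}$, where $0<D<1$ and $0<s\le1$. Then there is a list channel with the same $M$ and $N$, and with $D^*=D$, such that
\[
D^*-D^\Phi\ge Ds/2
\]
for every $\Phi$ whose pairs (\ref{pair}) satisfy (\ref{cx}) for the original channel.
\end{lemma}
\begin{proof}
Replace $L$ by $1$ with probability $w$, where $(1-w)(1-P_0)=D$. By (\ref{listopt}), the new channel has $D^*=D$. By convexity, it satisfies (\ref{cx}) with $w+(1-w)s$ in place of $s$. Hence $D^\Phi\le(1-w)(1-s)$, and $D^*-D^\Phi\ge(1-w)(s-P_0)\ge Ds/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
Take $J$ from (\ref{J}), $L$ from (\ref{law}), and $s=1/(10n_02^J)$. Then
\[
\E[1/L]=\frac{J+1}{(2^{J+1}-1)\,2^Jn_0}<\frac{J+1}{4^Jn_0}.
\]
By (\ref{load}) and (\ref{listopt}), a large enough $N$ gives $P_0\le(J+1)/(4^Jn_0)$. Since $n_0\ge1/\epsilon$, (\ref{J}) shows that $P_0\le\eta\le1-D$. Since $20(J+1)\le2^J$ for $J\ge8$, we also have $P_0\le s/2$.

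By Lemma \ref{order}, every $\Phi$ of order $k$ meets the condition of Lemma \ref{mix}. We get an instance with $D^*=D$ and
\[
D^*-D_k\ge Ds/2\ge c\,D\epsilon2^{-J},
\]
and (\ref{GJ}) gives the stated bound. Neither $N$ nor the alphabet of $Y$ depends on $M$, whereas $K=MN$. This proves the last assertion.
\end{proof}

\section{Applications}
We now compare the specific extensions of (\ref{classical}) that appear in the literature.

\subsubsection*{Example 1: Replicas}
Call (\ref{measure}) a \emph{$k$-letter measure} if each $A_i\p$ consists of $\|\p\|_1$ and at most $k$ coordinates of $\p$. The measure (\ref{classical}) has one letter. The replica measures of \cite{ZZ2} and \cite{M2} average a convex function of $p(v)$ and $p(v|X_1),\ldots,p(v|X_k)$ over independent source letters, so they have $k$ letters. For this class, the worst-case gap does not tend to zero with $k$.

\begin{theorem}
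\label{replica}
Let $k,M\ge1$ and $0<D<1$. Put $l=\lceil12/\sqrt{1-D}\rceil$ and $N=\max\{2kl,9l^2\}$. There is an instance with $M$ messages, a uniform source on $MN$ letters and $D^*=D$, such that every $k$-letter measure satisfies
\[
D^*-D^\Phi\ge\frac{D\sqrt{1-D}}{52}.
\]
\end{theorem}
\begin{proof}
Let $L=l$ with probability $2/l$, let $L=\infty$ otherwise, and let $s=1/(2l)$. By (\ref{load}) and (\ref{listopt}),
\[
P_0\le\frac{2}{l^2}\cdot\frac43+\frac1N\le\frac3{l^2}\le\min\{1-D,s/2\}.
\]
For a $k$-letter measure, the vector $\xi$ in (\ref{pair}) equals a constant $\zeta$ outside an event $\A$ of probability $k/N\le1/(2l)$. Lemma \ref{rare} holds in every dimension. Applied to $\phi(\cdot/l)$ with $n=l$, it gives
\[
\E\phi(S_L/L)=\frac2l\,\E\phi(S_l/l)\ge\E[\phi(s\xi)1_\A]+\frac1l\,\phi(\zeta)\ge\E\phi(s\xi).
\]
By Lemma \ref{mix}, the gap is at least $D/(4l)$, and $l\le13/\sqrt{1-D}$.
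\end{proof}

For uniform sources, the choice $Q(t)=1/t$ in (\ref{classical}), which belongs to the family used in \cite{RM}, already matches this bound. Indeed, it gives $I^Q(X;V)=K\sum_v\|\p_v\|_2^2/\|\p_v\|_1$. As in the classical inequalities of Cover and Hart \cite{CH}, this lies between $KP^2$ and $KP$, where $P=\sum_v\|\p_v\|_\infty$. The lower estimate is the Cauchy--Schwarz inequality. Hence $1-D^Q\le\sqrt{1-D^*}$, which implies $D^*-D^Q\le D^*\sqrt{1-D^*}$. Thus, on uniform sources, no fixed number of replicas improves the worst-case gap by more than a factor of $52$.

\subsubsection*{Example 2: Linear combinations with a univariate function}
For $k=2$, the measure in Lemma \ref{approx}(b) is, apart from an additive constant, a positive combination of functionals
\[
\sum_vp(v)\,Q\left(\frac{\sum_x\sigma_xp(x,v)}{p(v)}\right),\qquad Q(t)=(|t|-\theta)^+,\quad \sigma_x\in\{-1,0,1\}.
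\]
Each of these has the form proposed in \cite{M1}. As $D\to1$, such combinations reduce the worst-case gap on uniform sources from order $\sqrt{1-D}$ to order
\[
\sqrt{\frac{1-D}{\ln(1/(1-D))}}.
\]
By Theorem \ref{converse}, no fixed order does better by more than a constant factor, which may depend on the order. This answers, in the worst-case sense, the question in \cite{RM} about the benefit of richer measures.

\subsubsection*{Large alphabets}
By Theorem \ref{direct}, and Theorem \ref{converse} with $D=1/2$,
\[
\sup\frac{D^*-D_k}{D^*}\asymp\frac{\ln k}{k},
\]
where the supremum is over all instances with $D^*>0$. For small $\delta$, the least order that guarantees relative accuracy $\delta$ over all alphabets is therefore $\asymp\delta^{-1}\ln(1/\delta)$.

At low rates and large alphabets, the success probability $1-D^*$ can be small, and one may want to bound it within a fixed factor. If $r=\epsilon/(1-D)>1$, the worst-case value of $(1-D_k)/(1-D)$ over instances with $D^*=D$ is $\asymp\sqrt{r/\ln(er)}$. A fixed factor thus requires $k/\ln k$ to grow at least in proportion to $1/(1-D)$.

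Finally, the proof of Theorem \ref{direct} uses only that $D^*$ and $C^\Phi$ are optimized over the same family of decoder observations. It therefore applies also to the variable-rate and noisy-channel scalar codes suggested in \cite{RM}, when the observations are finite.

\section{Future Directions}
We have not tried to optimize the constants, and it would be interesting to know whether $k/\ln k$ times the worst-case relative gap converges. The channels in Theorem \ref{converse} have very large output alphabets. We do not know whether the theorem holds for small $M$ when $Y$ is restricted to $K$ values. Other distortion measures remain open as well. Our results concern the accuracy of the bounds and not the cost of evaluating them. In particular, $C^\Phi$ still involves a maximization over encoders, and useful closed-form estimates of it for the measures of Appendix A would be valuable.

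\section*{Appendix A - Proof of Lemma \ref{approx}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
The constructions borrow three devices from sketching and sparse recovery: bit tests inside hash buckets \cite{CM}, incidence vectors of polynomials \cite{DV}, and subsampling at geometric rates \cite{IW}.

Every $\p\in\R_+^K$ can be written as $\sum_r\lambda_r1_{B_r}$, with nested nonempty sets $B_r$ and $\lambda_r\ge0$. Then $\sum_r\lambda_r=\|\p\|_\infty$ and $\sum_r\lambda_r|B_r|=\|\p\|_1$. Since $\Phi$ is subadditive and homogeneous, it suffices to prove both upper bounds for $\p=1_B$. We write $L=|B|\ge1$. For the lower bounds, $x^*$ denotes the index of a largest coordinate of $\p=[p_x]$.

\begin{proof}[Proof of (a)]
Since $k\ge200\ln k$, we have $\ln k>4$. Put $m=\lceil16\ln k\rceil\le16.25\ln k$ and $b=\lfloor k/(2m)\rfloor\ge k/(4m)$. The Gilbert--Varshamov argument and Hoeffding's inequality give a code $\mathcal C\subset\{0,1\}^m$ with minimum distance at least $m/4$ and $|\mathcal C|\ge e^{m/8}\ge k^2$. On the label set $[b]\times\mathcal C$, define
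\[
F\big((\beta,w),(\beta',w')\big)=1_{\{\beta=\beta'\}}\left(1-\frac{4d_H(w,w')}{m}\right),
\]
where $d_H$ is the Hamming distance. The diagonal entries of $F$ equal $1$, the other entries are nonpositive, and each row has average at least $-3/b\ge-195\epsilon$.

Give the source letters independent uniform labels $h(x)$, and let
\[
\Phi(\p)=\E\max_j\sum_xF(j,h(x))\,p_x.
\]
For fixed $h$, consider the total mass of the letters whose label has a given first component and a given bit in a given position. There are $2bm\le k$ such linear forms, and each sum under the maximum is a linear combination of them. So $\Phi$ has order $k$.

Choosing $j=h(x^*)$ gives the lower bound. Dropping the nonpositive entries of $F$ and using (\ref{load}) gives
\[
\Phi(1_B)\le1+\frac{\sqrt{L(L-1)}}{k}\le1+\frac{\sqrt2\,(L-1)}{k}\le1+\epsilon(L-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
If $k\le16$, let $q=2$, let the labels be $\pm1$, and let $F(j,j')=jj'$. If $k>16$, let $q\ge4$ be the largest power of two with $q^2<k$. The labels are then the polynomials of degree at most two over $\mathbb F_q$, and
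\[
F(j,j')=\frac{|\{\alpha\in\mathbb F_q:j(\alpha)=j'(\alpha)\}|-1}{q-1}.
\]
Put $\ell=\ln q$. In both cases there are at most $e^{3\ell}$ labels, the diagonal entries of $F$ equal $1$, the rows have zero average, and $\ell/q^2\le4\epsilon$.

We claim that, for a uniform label $h$ and $0\le\lambda\le\ell$,
\begin{equation}
\E e^{\lambda F(j,h)}\le1+5\lambda^2/q^2.
\label{mgf}
\end{equation}
For $q=2$ this follows from $\cosh\lambda\le1+\lambda^2$. For $q\ge4$, distinct labels agree in at most two points, so the off-diagonal entries have absolute value at most $2/q$. By the inequality $e^y\le1+y+y^2e^{|y|}/2$, the left-hand side of (\ref{mgf}) is at most
\[
1+\frac{\lambda^2}{2}\left(q^{-3}e^{\ell}+4q^{-2}e^{2\ell/q}\right)\le1+\frac{9\lambda^2}{2q^2}.
\]

Let $\theta=\epsilon2^{-J}$. For $i=0,\ldots,J$, let $\{\chi_x\}$ be independent Bernoulli variables with mean $a_i=2^{i-J}$, independent of the independent uniform labels $\{h(x)\}$. Define
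\[
\Phi_i(\p)=\theta\|\p\|_1+\frac1{a_i}\,\E\left(\max_j\sum_x\chi_xF(j,h(x))\,p_x-\theta\|\p\|_1\right)^+,
\]
and let $\Phi$ be the average of $\Phi_0,\ldots,\Phi_J$. For $q=2$, each term depends on two linear forms. For $q\ge4$, it depends on $\|\p\|_1$ and on the $q^2$ forms $\sum_x\chi_x1_{\{h(x)(\alpha)=\beta\}}p_x$. So $\Phi$ has order $k$.

Restricting the expectation to $\{\chi_{x^*}=1\}$, choosing $j=h(x^*)$ and omitting the positive part gives $\Phi_i(\p)\ge\|\p\|_\infty$.

For the upper bound, we use the consequence of Jensen's inequality
\[
\E\Big(\max_jT_j\Big)^+\le\frac1\lambda\ln\Big(1+\sum_j\E e^{\lambda T_j}\Big).
\]
Take $\lambda=\kappa2^{-i}\ell$ with $0<\kappa\le2^i$, and put $y_i=\theta L2^{-i}$. Then
\[
5a_iL\lambda^2/q^2\le20\ell\kappa^2y_i,\qquad \lambda\theta L=\ell\kappa y_i,\qquad a_i\lambda=2^{-J}\kappa\ell.
\]
By (\ref{mgf}) and independence,
\begin{align*}
\Delta_i:=2^{-J}\big(\Phi_i(1_B)-\theta L\big)
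&\le\frac1{\kappa\ell}\ln\left(1+e^{\ell[3+(20\kappa^2-\kappa)y_i]}\right)\\
&\le\frac1\kappa\log_2\left(1+2^{3+(20\kappa^2-\kappa)y_i}\right).
\end{align*}
The last step holds because $\ell^{-1}\ln(1+e^{\ell z})$ is nonincreasing in $\ell$, and $\ell\ge\ln2$.

If $y_i\ge1$, the choice $\kappa=1/40$ gives $\Delta_i\le C2^{-y_i/80}\le C/y_i$. If $y_i<1$, the choice $\kappa=\min\{2^i,y_i^{-1/2}\}$ gives $\Delta_i\le24(2^{-i}+\sqrt{y_i})$. The $y_i$ form a geometric sequence with ratio $1/2$, so $\sum_i\Delta_i\le C$, uniformly in $L$ and $J$. Hence $\Phi(1_B)\le\theta L+C2^J/(J+1)$.
\end{proof}

\section*{Appendix B - Proof of Lemma \ref{growth}}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}
The idea is to give the random walk a drift in a random direction, while keeping the second moment of the likelihood ratio bounded. As a tool we need a coupling with limited mutual information, of the kind studied in information-constrained optimal transport \cite{BWO}. The following crude version suffices. Its proof uses the standard exponential form of a divergence minimizer \cite{Cs}.

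\begin{lemma}
\label{coupling}
Let $U\in\R^k$ have finite support and zero mean. There is a coupling of $U$ with a vector $U'$ of the same law such that $\E[U'|U]=U/2$ and $I(U;U')\le k\ln2$ nats.
\end{lemma}
\begin{proof}
We may assume that the support of $U$ spans $\R^k$; otherwise we work in its span. Let $P$ be the law of $U$. Minimize $I(U;U')$ over the joint laws with both marginals equal to $P$ and with $\E[U'|U]=U/2$. These constraints are linear. The equal mixture of the identical and the independent couplings satisfies them, and it is strictly positive. Since $t\ln t$ has derivative $-\infty$ at $0$, the minimizer is strictly positive too. By Lagrange multipliers, it has the form
\[
P(u)P(u')\exp\{\theta_u\cdot u'-\psi(u')-\Lambda(\theta_u)\},\qquad
\Lambda(\theta)=\ln\E e^{\theta\cdot U-\psi(U)},
\]
where we may take $\E\psi(U)=0$. Thus
\begin{equation}
I(U;U')=\E\left[\theta_U\cdot U/2-\Lambda(\theta_U)\right].
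\label{info}
\end{equation}

The function $\Lambda$ is convex. It grows at least linearly, because $0$ is interior to the convex hull of the support of $U$. Let $\nu$ be the probability measure on $\R^k$ with density proportional to $e^{-\Lambda}$, let $\bar\theta$ be its mean, and let
\[
H(u)=\int e^{\theta\cdot u-\Lambda(\theta)}\,d\nu(\theta).
\]
By the definition of $\Lambda$, $\E[e^{-\psi(U)}H(U)]=1$. Jensen's inequality then gives $\E\ln H(U)\le0$.

On the other hand, substitute $\theta=(\theta_u+\omega)/2$ in the integral, and use $2\Lambda(\theta)\le\Lambda(\theta_u)+\Lambda(\omega)$. This gives
\[
H(u)\ge2^{-k}e^{\theta_u\cdot u/2-\Lambda(\theta_u)}\int e^{\omega\cdot u/2}\,d\nu(\omega)
\ge2^{-k}e^{\theta_u\cdot u/2-\Lambda(\theta_u)+\bar\theta\cdot u/2}.
\]
Take logarithms and expectations. By (\ref{info}) and $\E U=0$, we get $0\ge I(U;U')-k\ln2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{growth}]
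\emph{Step 1: Reduction to bounded steps.}
Replacing $\xi$ by a conditional expectation can only decrease $\E\|S_n\|$. Realize $\xi$ as a function of a Brownian motion at time $1$. Its conditional expectations along the Brownian filtration form a bounded continuous martingale from $0$ to $\xi$. Stop this martingale when its gauge first reaches $1$, or at time $1$ if this does not happen. The stopped value has gauge at most $1$, and gauge equal to $1$ with probability at least $a$.

Next, take the conditional expectation of this value given a fine finite partition of its range. Since the gauge is convex and Lipschitz, we may now assume that $\xi$ has a finitely supported law $\mu$ with zero mean, that $\|\xi\|\le1$, and that the set
\[
\A=\{x:\mu(x)>0,\ \|x\|\ge1/2\}
\]
has $\mu(\A)\ge a$. Increasing $a$ strengthens the claim, so we take $a=\mu(\A)$. Put
\[
T=85t,\qquad b=\left\lceil\frac{3T}{a\epsilon}\right\rceil,\qquad B=4\sqrt k.
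\]
Since $Tb\le4T^2/(a\epsilon)\le3\cdot10^4t^2/(a\epsilon)$, it suffices to treat $n=Tb$.

\emph{Step 2: One block.}
Let $U=\xi_1+\cdots+\xi_b$. Generate $U'$ from $U$ as in Lemma \ref{coupling}, conditionally independently of $\xi_1,\ldots,\xi_b$. Then
\begin{equation}
\E[U'|\xi_1=x]=x/2,\qquad I(\xi_1;U')\le\frac{k\ln2}{b}.
\label{block}
\end{equation}
The inequality follows from symmetry and from $\sum_iI(\xi_i;U')\le I(U;U')$, which holds because the $\xi_i$ are independent. Symmetry also gives $\E[h(\xi_1)|U']=\E[b^{-1}\sum_ih(\xi_i)|U']$ for every function $h$. Hence
\begin{equation}
\mathrm{Var}\big(\E[h(\xi_1)|U']\big)\le\frac{\E h(\xi)^2}{b}.
\label{var}
\end{equation}
Let $w(x,u)=\Pr\{U'=u|\xi_1=x\}/\Pr\{U=u\}$. Since $U'$ has the law of $U$,
\begin{equation}
\sum_x\mu(x)h(x)w(x,u)=\E[h(\xi_1)|U'=u].
\label{bayes}
\end{equation}

\emph{Step 3: Adding a drift.}
Write $S_n=U_1+\cdots+U_T$, where the $U_j$ are independent copies of $U$, and let $P$ be their joint law. For $x\in\A$, set $g_0(x)=1$ and
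\[
g_j(x)=\begin{cases}g_{j-1}(x)\,w(x,U_j),&g_{j-1}(x)\le B,\\ g_{j-1}(x),&g_{j-1}(x)>B.\end{cases}
\]
We call step $j$ active in the first case. The sequence $g_j(x)$ is a nonnegative martingale with mean $1$. Let $P_x$ have density $g_T(x)$ with respect to $P$.

Under $P_x$, given the past, an active step has the law of $U'$ given $\xi_1=x$, and an inactive step has the law of $U$. By (\ref{block}), $\E_xS_n$ equals $x/2$ times the expected number of active steps. All $T$ steps are active if $g_T(x)\le B$. Therefore,
\begin{equation}
\E_x\|S_n\|\ge\|\E_xS_n\|\ge\frac T4\,P_x\{g_T(x)\le B\}.
\label{drift}
\end{equation}

Let $\iota(x)$ be the Kullback--Leibler divergence of the law of $U'$ given $\xi_1=x$ from the law of $U$. By the chain rule, the divergence of $P_x$ from $P$ is at most $T\iota(x)$. Markov's inequality gives $P\{g_T(x)>B\}\le1/B$. Data processing for the divergence, applied to this event, yields
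\[
P_x\{g_T(x)>B\}\,\ln B\le T\iota(x)+\ln2.
\]
Average over $x\in\A$ with weights $\mu(x)/a$. By (\ref{block}), the average of the right-hand side is at most
\[
\frac{Tk\ln2}{ab}+\ln2\le\frac{\ln k}{4}+\ln2=\frac{\ln B}{2}.
\]
So the probability in (\ref{drift}) is at least $1/2$ on average. With $W_j=a^{-1}\sum_{x\in\A}\mu(x)g_j(x)$, we conclude that
\begin{equation}
\E\big[W_T\|S_n\|\big]\ge T/8.
\label{planted}
\end{equation}

\emph{Step 4: The second moment.}
The martingale $W_j$ starts at $1$, and its increments are
\[
W_j-W_{j-1}=\sum_x\mu(x)h_j(x)\,[w(x,U_j)-1].
\]
Here $h_j(x)=g_{j-1}(x)/a$ if $x\in\A$ and $g_{j-1}(x)\le B$, and $h_j(x)=0$ otherwise. The function $h_j$ is determined by the past, $0\le h_j\le B/a$, and $\sum_x\mu(x)h_j(x)\le W_{j-1}$. By (\ref{var}) and (\ref{bayes}), the conditional variance of the increment is at most $BW_{j-1}/(ab)$. Hence
\[
\E W_T^2\le1+\frac{TB}{ab}\le1+\frac{4\ln k}{3\sqrt k}\le2.
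\]
The Cauchy--Schwarz inequality and (\ref{planted}) now give
\begin{equation}
\E\|S_n\|^2\ge T^2/128.
\label{second}
\end{equation}

\emph{Step 5: The first moment.}
We use the stopping argument of Hoffmann-J{\o}rgensen \cite{HJ}. Let $m=\E\|S_n\|$, which is positive by (\ref{second}). Let $S^*=\max_{i\le n}\|S_i\|$ and $r=4m+1$. Since $\|S_i\|$ is a nonnegative submartingale, $\Pr\{S^*>4m\}\le1/4$.

When the gauge of the walk first exceeds $jr$, it is at most $jr+1$, because $\|\xi\|\le1$. To exceed $(j+1)r$, the subsequent walk must therefore reach a gauge larger than $4m$. By induction, $\Pr\{S^*>jr\}\le4^{-j}$ for all $j\ge0$. Thus
\[
\E\|S_n\|^2\le r^2\sum_{j\ge0}(2j+1)4^{-j}=\frac{20}{9}r^2.
\]
Together with (\ref{second}), this gives $4m+1\ge T/17=5t$, and so $m\ge t$.
\end{proof}

\section*{Appendix C - Proof of Lemma \ref{rare}}
\begin{proof}
Let $a=\Pr(\A)$ and $\bar\xi=\E[\xi|\A]$. Since $\xi$ has zero mean,
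\[
(n-1)\zeta=-\beta\bar\xi,\qquad \beta=\frac{(n-1)a}{1-a}\le\frac12.
\]
Take $n$ independent copies of $(\xi,1_\A)$, and keep only the outcomes in which $\A$ occurs at most once. Applying Jensen's inequality to the copies in which it does not occur, we get
\[
\E\phi(S_n)\ge na(1-a)^{n-1}\,\E[\phi(\xi-\beta\bar\xi)|\A]+(1-a)^n\phi(n\zeta).
\]
Both powers of $1-a$ are at least $1/2$. Next, $\xi/2=\frac12(\xi-\beta\bar\xi)+\beta\,\bar\xi/2$. Convexity and $\phi(0)=0$ give
\[
\phi(\xi/2)\le\tfrac12\phi(\xi-\beta\bar\xi)+\beta\phi(\bar\xi/2)
\le\tfrac12\phi(\xi-\beta\bar\xi)+\tfrac12\E[\phi(\xi/2)|\A].
\]
Averaging over $\A$ shows that $\E[\phi(\xi-\beta\bar\xi)|\A]\ge\E[\phi(\xi/2)|\A]$, which completes the proof.
\end{proof}

\end{document}
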